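# Manifold learning via quantum interference across scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the quantum complexity of finding geodesics on a sampled manifold. The input is the neighborhood graph of $N$ samples from an unknown closed manifold of dimension $\nu$, with noisy edge lengths. We give a quantum algorithm that finds the geodesic distance between two given samples, and a nearly shortest path between them, to relative error $o(1)$. It runs in time $N^{1/\nu+o(1)}$ on $N^{o(1)}$ qubits. This is essentially the time needed to walk across the graph once, and the exponent is optimal. Classical algorithms need $N^{1/2-o(1)}$ queries, even for uniform random samples of an embedded flat torus whose exact coordinates they can read. The speedup is therefore super-quadratic for $\nu\ge5$, and its degree is unbounded in $\nu$.

---

Several of the largest known quantum speedups come from using interference to compare sets that are too large to list. Period finding is the best-known case [1]. Such speedups usually need an exact algebraic structure, which measured data lack, and some speedups proposed for data analysis were later matched classically [2]. Data often do have geometric structure. Manifold learning treats a dataset as a sample from a Riemannian manifold, joins nearby samples into a graph, and reads the global geometry from that graph [3, 4]. Its basic quantity is geodesic distance. Its basic obstacle is that searching the graph costs its volume, which grows as the $\nu$-th power of its diameter.

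Kumar and Sarovar [5] proposed tracing geodesics by propagating wave packets with the graph Laplacian, using the convergence theory of [6]. Their algorithm runs on a classical computer. They closed by raising the prospect that a quantum computer could make manifold learning scale to very large datasets.

In this paper we show that a quantum computer can learn geodesics at the cost of the diameter, and that a classical computer cannot. The algorithm has three ingredients: (i) geodesic sprays built from noisy distances, (ii) an interference measurement that aligns the sprays of two samples using logarithmically many copies, and (iii) an erasure step that turns this alignment into a superposition over a much larger ball. Each round multiplies the accessible radius by a large factor $K$. It multiplies the cost by little more than $K$, although the accessible volume grows by $K^\nu$.

Section I states the model and the results, and Sec. II describes the algorithm. Section III treats random samples and embeddings, and Sec. IV discusses earlier work and limitations. Complete proofs are in the Supplementary Information (SI).

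## I. Quantum and classical access to a manifold

Fix $\nu\ge2$ and $C_0\ge1$. The letters $C,c$ and the $O(\cdot)$ notation refer to positive constants that depend only on $\nu$ and $C_0$. Let $\mathcal M$ be a closed, possibly disconnected Riemannian manifold of dimension $\nu$, with sectional curvatures in $[-C_0,C_0]$ and injectivity radius at least $1/C_0$. Write $d$ for its distance and $B(x,s)$ for closed balls. The dataset $V$ consists of $N$ points of $\mathcal M$, labeled arbitrarily by $1,\dots,N$. We identify each point with its label.

The graph has a length scale $r$ and an integer precision parameter $K$. We assume

$$
r\le K^{-8},\qquad K\ge\max\{K_0,\lambda\},\qquad\text{where }\lambda:=\log(1/r)
\tag{1}
$$

and $K_0=K_0(\nu,C_0)$ is sufficiently large. Put $\delta=K^{-13}$. A weighted graph on $V$ is *admissible* if it satisfies two conditions.

**(A1) Sampling.** For all $x\in\mathcal M$ and $\delta r\le s\le1$,
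$$C_0^{-1}Ns^\nu\le|V\cap B(x,s)|\le C_0Ns^\nu .$$

**(A2) Local distances.** Points with $d(z,y)\le2r$ are adjacent, including $z=y$, and points with $d(z,y)>3r$ are not. Each edge carries a nonnegative $O(\log N)$-bit length with $|D_0(z,y)-d(z,y)|\le\delta r$.

The errors in (A2) may be adversarial. We set $D_0=\infty$ for nonadjacent pairs. Degrees have order $\Delta:=Nr^\nu$, and (A1) forces $\Delta\ge K^{13\nu}/C_0$.

A *query* takes a label and returns its neighbors, sorted by label, with the edge lengths. Quantum algorithms may query in superposition. Up to a factor of the degree, this is the sparse access used to simulate a graph Laplacian. The algorithm knows only $\nu,C_0,N,r$ and $K$. The *length* of a path is the sum of $d$ over its edges.

### A. The complexity of manifold learning

**Theorem 1.** *Let $\theta=4\log\lambda/\log K$. There is a quantum algorithm that, given an admissible graph and $z,y\in V$, does the following with probability at least $0.99$. It decides whether $z$ and $y$ lie on the same component of $\mathcal M$. If they do, it outputs a number $\hat d$ with*

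$$
|\hat d-d(z,y)|\le \frac5K\,d(z,y)+2\delta r
$$

*and a path from $z$ to $y$ of length at most $(1+6/K)\,d(z,y)+3\delta r$. It uses at most $K^Cr^{-1-\theta}$ queries, $(\Delta\log N)^Cr^{-1-\theta}$ one- and two-qubit gates, and $(\Delta\log N)^C$ qubits.*

The main choice of parameters is

$$
K=\Big\lceil e^{\sqrt{\log N\,\log\log N}}\Big\rceil=N^{o(1)},\qquad r=K^{14}N^{-1/\nu}.
\tag{2}
$$

Then $r^{-\theta}\le K^4$ and $\Delta=K^{14\nu}$, so the algorithm runs in time $N^{1/\nu}K^C$ on $K^C$ qubits. Independent random samples are admissible at these parameters (Sec. III.A). In the next two theorems, $K$ and $r$ are given by (2), $N$ is large, and $C_0$ is a sufficiently large constant depending on $\nu$.

**Theorem 2.** *There is a smooth isometric embedding of $\mathbb T^\nu=\mathbb R^\nu/\mathbb Z^\nu$ into a Euclidean space, depending on $N$, with the following property. Sample $x_1,\dots,x_N$ independently and uniformly, and permute the coordinate axes uniformly at random. Join points with $d\le2r$, using rounded Euclidean distances as edge lengths.*

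*This graph is admissible with probability $1-o(1)$. Any classical randomized algorithm that estimates $d(x_1,x_2)$ within $c$ with probability at least $1/2$ needs $N^{1/2}K^{-C}$ queries. This holds even if each answer includes the exact coordinates of all listed points.*

**Theorem 3.** *Let $N^{1/\nu}$ be an even integer. Any quantum algorithm that, on every admissible graph on $\mathbb T^\nu$, estimates $d(z,y)$ within $1/10$ with probability at least $2/3$ needs $c/r\ge N^{1/\nu}$ queries.*

*Proofs:* see SI, Secs. II.E, II.G and II.H.

The quantum complexity is thus $N^{1/\nu+o(1)}$. In fixed dimension the speedup is polynomial, of degree at least $\nu/2-o(1)$. No single polynomial bounds the classical cost in terms of the quantum cost in all dimensions.

### B. The role of the embedding

Suppose that coordinates are available and the embedding bends only on scales of order one. Then most samples are redundant, and a classical algorithm can work with a small subsample. Large samples are needed when the embedding bends or nearly touches itself on fine scales, that is, when its reach is small [7]. Ambient distances then say almost nothing about points that are not already neighbors. Theorem 2 concerns this regime. Theorem 1 requires only that the *intrinsic* geometry be controlled.

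## II. Data-driven construction of delocalized states

Let $R_j=K^jr$ for $-7\le j\le J$, where $J\ge0$ is the largest integer with $R_J\le K^{-8}$. Put $\kappa_j=\max\{j,0\}K^{-11}$ and $\kappa=K^{-10}$. Since $J\le\lambda\le K$, we have $\kappa_j\le\kappa$.

### A. Primitives

At each level $j$ we construct three primitives.

**Distance.** This is a function $D_j:V\times V\to[0,\infty]$ that is finite whenever $d(z,y)\le2R_j$. Whenever it is finite,

$$
|D_j(z,y)-d(z,y)|\le\kappa_j\,d(z,y)+\delta r,
\tag{3}
$$

and there is an associated path from $z$ to $y$ of length at most $(1+\kappa_j)d(z,y)$.

**Net** (for $j\ge0$). Given $z\in V$ and $\kappa r\le s\le R_j$, this returns a set $\mathcal N(z,s)\subset V\cap B(z,2s)$. Every point of $B(z,s)$ is within $s/(100\nu)$ of this set. Its size is bounded in terms of $\nu$ alone.

**Ball state.** Define

$$
S_j(z)=\{y:D_j(z,y)\le R_j\},\qquad Z_j=4C_0N(2R_j)^\nu,\qquad
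|\beta_j(z)\rangle=Z_j^{-1/2}\sum_{y\in S_j(z)}|y\rangle .
$$

The primitive is a unitary, controlled on $z$, that prepares a state $|\chi_j(z)\rangle$ of a flag register and a label register. The component of this state with flag zero is $|0\rangle|\beta_j(z)\rangle$.

By (3), $V\cap B(z,R_j/2)\subset S_j(z)\subset B(z,2R_j)$. Hence (A1) gives $\|\beta_j(z)\|\le1/2$ and

$$
\langle\beta_j(z)|\beta_j(z')\rangle\;
\begin{cases}\ge c&\text{if }d(z,z')\le R_j/4,\\ =0&\text{if }d(z,z')>4R_j.\end{cases}
\tag{4}
$$

Distances and nets only approximate the geometry, but they are *deterministic functions of the input graph*. They can therefore be uncomputed without leaving a record that would destroy interference.

**Proposition 1.** *For $j\le0$, with $D_j=D_0$, the primitives can be implemented with $O(1)$ queries.*

*Proof:* see SI, Sec. II.A.

For the rest of this section, fix $0\le j<J$. A *call* is one use of a primitive of level $j$ or $j-7$, or of its inverse. Set

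$$
R=R_j,\quad \sigma=R_{j-7},\quad \eta=\frac{\sigma}{16\nu^2},\quad L=48\nu^2K^8,\quad n=10^4\nu^2K,\quad\varepsilon=r^{3\nu+6}.
$$

Thus $L\eta=3R_{j+1}$. We use the grids

$$
\Lambda=\{v\in\mathbb Z^\nu:|v|_\infty\le L\},\qquad \Lambda'=\{v\in\mathbb Z^\nu:|v|_\infty\le2\nu L\}.
$$

### B. Geodesic sprays

A *chart* means normal coordinates on a ball of radius $K^{-7}$. By the Rauch comparison theorem, a chart distorts distances by a factor of at most $1+CK^{-14}\le1+\delta$. Inside a chart we identify points with their coordinates. Charts appear only in the analysis.

**Proposition 2.** *A deterministic procedure with $O(K\lambda)$ calls assigns to each $z\in V$ and $v\in\Lambda'$ a sequence of samples $z=a_0,a_1,\dots,a_n=:c_v(z)$. In every chart centered within $K^{-7}/2$ of $z$, there is an orthogonal matrix $O$, independent of $v$, such that for $0\le k<n$,*

$$
\Big|a_{k+1}-a_k-\frac{\eta}{n}Ov\Big|\le CK^{-9}R,\qquad |c_v(z)-z-\eta Ov|\le\eta .
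\tag{5}
$$

*Proof:* see SI, Sec. II.B.

Following [5], we call the family $c_v(z)$ a geodesic spray. Reaching one of its points is cheap. The difficulty is to find which of its $K^{O(1)}$ points lies near a given sample.

### C. Measurements to locate a sample

Order $\Lambda$ lexicographically. The *address* $\operatorname{ad}(z,y)$ is the first $v\in\Lambda$ with $y\in S_{j-7}(c_v(z))$. If there is no such $v$, the address is $\bot$.

**Proposition 3.** *The address can be computed with error $\varepsilon^2$ using $O(K\lambda^2)$ calls. It differs from $\bot$ whenever $d(z,y)\le2R_{j+1}$.*

The proof is in SI, Sec. II.C. We superpose the sprays of $z$ and $y$ and replace each endpoint by its ball state. Up to errors smaller than these balls, the two sprays differ by a rigid motion. A correct guess of that motion produces interference of constant visibility. There are only $K^{O(1)}$ guesses, and well-separated guesses can be tested in succession on the same few copies of the state.

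### D. States at the next scale

**Proposition 4.** *Each primitive of level $j+1$ can be implemented with error $\varepsilon$ using at most $K\lambda^4$ calls.*

The proof is in SI, Sec. II.D. The address erases the spray index and leaves a superposition over a ball of radius $R_{j+1}$. It also supplies a nearly straight broken line from $z$ to $y$, whose measured length defines $D_{j+1}$. The excess length of this line is *quadratic* in its angular errors. This keeps the noise in (A2) from being amplified from level to level.

### E. Choice of parameters

Reaching level $J$ costs about $(K\lambda^4)^J\le r^{-1-\theta}$ queries. At that level, $K^{O(1)}$ random landmarks cover the manifold, and a shortest-path computation among them finishes the algorithm. Increasing $K$ reduces the number of levels but increases the work that is polynomial in $K$. Choice (2) balances these costs.

## III. Illustrations

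### A. Random samples

**Proposition 5.** *Fix a closed manifold and a positive Lipschitz density on it. Draw $N$ independent samples and use the parameters (2). For a suitable $C_0$, condition (A1) holds with probability $1-o(1)$. Condition (A2) can be met from either of the following inputs.*

1. *Coordinates in an isometric embedding of reach at least $K^7r$, each point perturbed by at most $\delta r/4$, with edges between points at Euclidean distance at most $5r/2$.*
2. *The unweighted graph joining points with $d\le2r$. In this case (A2) holds with probability $1-o(1)$, and one weighted query costs $O(\Delta)$ unweighted queries.*

*Proof:* see SI, Sec. II.F.

The running time $N^{1/\nu+o(1)}$ therefore applies to random data on every closed manifold, without knowledge of the density.

### B. Torus

The dataset in Theorem 2 is an image manifold of the kind studied in [8]. Each sample is a picture of a small spot on a periodic $\nu$-dimensional screen, and the pixels are stored in an unknown order. Pictures of distant spots are orthogonal. A classical algorithm can move either spot, but it learns essentially nothing about their separation until two explored regions meet. The birthday bound then applies.

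### C. Using geodesic distances to embed

Suppose $\mathcal M$ is connected. The proof of Theorem 1 produces $K^{O(1)}$ landmarks with a metric within Gromov–Hausdorff distance $C/K$ of $\mathcal M$. This small space can be passed to any classical embedding method.

It also captures the topology. For a fixed closed manifold and a sufficiently small scale, every metric space sufficiently close in Gromov–Hausdorff distance has a Vietoris–Rips complex homotopy equivalent to the manifold [9].

## IV. Discussion and related work

Quantum versions of diffusion maps [10] and Isomap [11] have overall running times at least linear in $N$. Nghiem, Do, Wei and Phan [12] estimate intrinsic geometry through block encodings of a kernel matrix. We know of no earlier proof of a super-quadratic advantage over all classical algorithms for learning geodesics.

General graph algorithms also apply to our inputs. The shortest-path algorithm of Dürr, Heiligman, Høyer and Mhalla [13] takes $N^{1+o(1)}$ queries here. For the easier problem of deciding whether two vertices are connected, Belovs's walk [14] takes $O(\sqrt{E\mathcal R})$ steps, where $E$ is the number of edges and $\mathcal R$ the effective resistance. Apers's algorithm [15] takes $\widetilde O((E/\mathrm{gap})^{1/3})$ steps. For distant points and a spectral gap of order $r^2$, these bounds are at least $N^{1/2-o(1)}$ and $N^{1/3+2/(3\nu)-o(1)}$. Theorem 1 improves on both for every $\nu\ge3$ and also returns a nearly shortest path.

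Exponential speedups are known for traversal and pathfinding on specially designed graphs [16, 17]. On welded trees themselves, finding a path remains hard even for quantum algorithms [18]. Our algorithm applies to ordinary random geometric graphs.

The closest method is that of Friedl, Ivanyos, Magniez, Santha and Sen [19]. They alternate between finding hidden translations and preparing orbit superpositions along a normal series of a solvable group. Our recursion follows that pattern, with length scales in place of subgroups. Reusing a few copies of a state to test many hypotheses comes from Ettinger, Høyer and Knill [20]. On a perfect periodic grid, the problem reduces to hidden shift, and Kuperberg's algorithm [21] applies.

What is new here is a recursion that needs no group action. A random point cloud has no symmetries, its balls overlap irregularly, and its distances are noisy. Approximate flatness at each scale turns out to be enough. Some structure is necessary, since the task of erasing an index, highlighted in [22], has only a quadratic speedup in general [23].

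We also use several standard devices. Counting each element of a union once by its first address is due to Karp and Luby [24]. Linear amplitude amplification is from [25], and the landmark estimate follows the analysis of Isomap [26]. Estimating distances from common neighbors is well known [27]. Theorem 2 adapts the collision argument of [28], and Theorem 3 adapts the encoding of parity in a graph used in [13].

The results have limits. The dimension is fixed, the constants are large, and no advantage is shown for $\nu=2$. The neighbor lists must be supplied with coherent access. The relative accuracy at (2) tends to zero more slowly than any power of $N$. Theorem 3 is a worst-case bound for graph access.

Finally, the algorithm does not use the wave propagator of [5]. That propagator commutes with the graph Laplacian, so it cannot move a narrow packet to low frequencies. It would be interesting to use the wide states constructed here as its initial data.

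---

# Supplementary Information

## I. Notation

| Symbol | Meaning |
|---|---|
| $r$, $\lambda$, $\Delta$ | Graph scale, $\log(1/r)$, and $Nr^\nu$ |
| $\delta$, $\kappa$ | Input precision $K^{-13}$ and working precision $K^{-10}$ |
| $R$, $\sigma$, $\eta$ | Current radius $R_j$, small radius $K^{-7}R$, and grid spacing $\sigma/(16\nu^2)$ |
| $D_j$, $\mathcal N$, $\beta_j$ | Distance, net, and flag-zero part of the ball state |
| $c_v(z)$, $\operatorname{ad}(z,y)$ | Spray and address |
| $\varepsilon$ | Circuit error $r^{3\nu+6}$ |

An *exact implementation* of a function $f$ is the unitary $|x,a\rangle\mapsto|x,a\oplus f(x)\rangle$. An exact implementation of a ball state is any unitary as in Sec. II.A of the main text. A circuit has *error* $e$ if, restricted to inputs with zero workspace, it is within $e$ in operator norm of an exact implementation that returns the workspace to zero.

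Inverses have the same error, and errors add under composition. Suppose a circuit is controlled on $x$ and outputs $f(x)$ with probability at least $1-e^2/4$ for every $x$. Running it, copying the output, and reversing it then implements $f$ with error at most $e$ [29]. Deterministic procedures are made reversible in the same way.

In Propositions 2–4, calls are taken to be exact. Their errors are added in Sec. II.E. Ties are broken by label. Arithmetic uses $O(\log N)$ bits, with rounding absorbed in the terms $C\kappa R$ below. Apart from its calls, every circuit described uses $(\Delta\log N)^C$ gates and qubits. No constant depends on $j$.

## II. Theoretical proofs

### A. Proof of Proposition 1

One query gives $D_0$, and the associated path is a single edge.

For the ball state, query $z$. Give amplitude $Z_j^{-1/2}$ to each list position holding an element of $S_j(z)$, and put the remaining amplitude on a nonzero flag. Write the label at the chosen position into the label register. Erase the position, which is determined by the label and the list, and then uncompute the list.

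For the net, scan the neighbors $y$ with $D_0(z,y)\le3s/2$. Keep $y$ unless $D_0(y',y)\le s/(200\nu)$ for some previously kept $y'$. This needs one query per kept point. Since $\delta r\le K^{-3}s$, the kept points lie in $B(z,2s)$ and are $s/(300\nu)$-separated. Packing in a chart bounds their number in terms of $\nu$.

By (A1), every point of $B(z,s)$ is within $\delta r$ of a scanned point. It is therefore within $s/(200\nu)+2\delta r\le s/(100\nu)$ of a kept point. ∎

### B. Proof of Proposition 2

Put $\rho=R/100$. For samples $a,e\in B(a_0,R)$, define

$$
[a,e]=\tfrac12\big(D_j(a_0,a)^2+D_j(a_0,e)^2-D_j(a,e)^2\big).
$$

By (3) and polarization, every chart containing $B(a_0,R)$ satisfies

$$
\big|[a,e]-\langle a-a_0,e-a_0\rangle\big|\le C\kappa R^2.
\tag{6}
$$

**Lemma 1.** *Let $a_0,\dots,a_k\in V\cap B(a_0,2\rho)$ with $k\le\nu$, and let $|t_i|\le1$. A deterministic procedure with $O(\lambda)$ calls returns a sample $a$ with the following property. In every chart containing $B(a_0,R)$ in which $p=a_0+\sum_it_i(a_i-a_0)$ satisfies $|p-a_0|\le\rho$, we have $|a-p|\le C\kappa R$.*

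*Proof.* Score each sample $a\in B(a_0,R)$ by

$$
F(a)=\rho^{-1}\max_{e\in\mathcal N(a_0,\rho)}\Big|[a,e]-\sum_it_i[a_i,e]\Big|.
$$

Every $e$ in the net has $|e-a_0|\le3\rho$. For every unit vector $u$, some $e$ lies within $\rho/100$ of $a_0+0.9\rho u$. Hence (6) gives

$$
\tfrac12|a-p|-C\kappa R\le F(a)\le3|a-p|+C\kappa R.
\tag{7}
$$

Start with $a=a_0$ and $s=2\rho$, so that $d(a,p)\le s$. Repeatedly replace $a$ by the minimizer of $F$ on $\mathcal N(a,s)$ and halve $s$.

If $d(a,p)\le s$, all candidates lie in $B(a_0,8\rho)$, and one is within $s/100$ of $p$. By (7), the minimizer is within $0.06s+C\kappa R$ of $p$. The inequality $d(a,p)\le s$ thus survives the halving as long as $s\ge C_*\kappa R$, for a suitable constant $C_*\ge1$.

Stop when $s<C_*\kappa R$. Every radius used lies in $[\kappa r,R]$. There are $O(\log K)=O(\lambda)$ rounds, each with $O(1)$ calls. ∎

*Choosing a frame.* Take $a_0=z$. Choose the first tuple $e_1,\dots,e_\nu$ from $\mathcal N(z,\rho)$ for which the symmetric part $G$ of the matrix $(\rho^{-2}[e_i,e_k])_{i,k}$ satisfies $G\ge I/2$. Such a tuple exists: take net points near $z+0.9\rho u_i$ for an orthonormal basis $(u_i)$.

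In a chart, let $E$ have columns $(e_i-z)/\rho$. By (6), $E^{\mathsf T}E=G+O(\kappa)$. Polar decomposition gives an orthogonal matrix $O$ with $\|EG^{-1/2}-O\|\le C\kappa$.

*Walking straight.* For $v\in\Lambda'$ we have $\eta|v|/n\le\rho/10$. The point $z+(\eta/n)EG^{-1/2}v$ is an affine combination of $z,e_1,\dots,e_\nu$. Its coefficient vector $\eta G^{-1/2}v/(n\rho)$ is known and has norm less than one. Apply Lemma 1 to obtain $a_1$.

Obtain each later $a_{k+1}$ from Lemma 1 with base point $a_k$ and target $2a_k-a_{k-1}$. By induction,

$$
\Big|a_{k+1}-a_k-\frac\eta nOv\Big|\le C(k+1)\kappa R\le CK^{-9}R .
$$

In particular, each step is shorter than $\rho/2$, so the lemma remains applicable. Summing the $n$ steps gives an endpoint error of at most $CK^{-8}R\le\eta$. The procedure makes $O(n\lambda)$ calls and does not depend on the chart. ∎

### C. Proof of Proposition 3

Use the chart centered at $z$, rotated so that the matrix in (5) for $z$ is the identity. Thus $|c_v(z)-\eta v|\le\eta$.

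If $d(z,y)\le2R_{j+1}$, the integer point $v$ nearest to $y/\eta$ lies in $\Lambda$. It satisfies $d(c_v(z),y)\le(2+\sqrt\nu)\eta\le\sigma/2$. This proves the second assertion.

The algorithm will produce $O(1)$ candidates in $\Lambda$ and test the condition $y\in S_{j-7}(c_v(z))$ for each. It returns the lexicographically first candidate that passes, or $\bot$ if none does. It is always correct when the address is $\bot$. For the analysis, assume from now on that the address exists.

Put $\xi=y/\eta$ and $C_1=100\nu^2$. Every $v$ that passes the test satisfies

$$
|v-\xi|_\infty\le C_1-1.
\tag{8}
$$

Hence $|\xi|_\infty\le2L$, and Proposition 2 applies to $y$ in the same chart. For some orthogonal matrix $O$,

$$
|c_v(y)-\eta(Ov+\xi)|\le\eta\qquad(v\in\Lambda').
\tag{9}
$$

*Hypotheses.* Let $\Lambda_0=\Lambda\cap3\nu^2\mathbb Z^\nu$. Consider affine maps $g(v)=Av+b$, where the entries of $A$ lie in $L^{-1}\mathbb Z\cap[-1,1]$ and $b\in\mathbb Z^\nu$ has $|b|_\infty\le2L$. Let $\pi_g(v)$ be $g(v)$ rounded coordinatewise. It maps $\Lambda$ into $\Lambda'$. Let $\mathcal G$ consist of those $g$ for which $\pi_g$ is injective on $\Lambda_0$. Then $|\mathcal G|\le K^C$.

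Round $(O,\xi)$ to the nearest such pair $(A_*,b_*)$, and call the resulting map $g_*$. For $v\in\Lambda$,

$$
|g_*(v)-Ov-\xi|_\infty\le\frac{\nu+1}2,\qquad|\pi_{g_*}(v)-Ov-\xi|\le\nu^2.
\tag{10}
$$

Since $\Lambda_0$ is $3\nu^2$-separated, $g_*\in\mathcal G$.

*Interference.* Prepare

$$
|\Psi\rangle=\frac1{\sqrt{2|\Lambda'|}}\sum_{v\in\Lambda'}\Big(|0,v\rangle|\chi_{j-7}(c_v(z))\rangle+|1,v\rangle|\chi_{j-7}(c_v(y))\rangle\Big).
$$

To do this, compute the spray endpoint, prepare its ball state, and uncompute the endpoint. This takes $O(K\lambda)$ calls.

Let $\Pi$ project onto flag zero. For $g\in\mathcal G$, define

$$
H_g=\sum_{v\in\Lambda_0}\Big(|0,\pi_g(v)\rangle\langle1,v|+|1,v\rangle\langle0,\pi_g(v)|\Big)\otimes\Pi .
$$

The pairs of basis states in this sum are disjoint. Thus $H_g$ has eigenvalues in $\{0,\pm1\}$, and a change of basis on a register of dimension $K^{O(1)}$ diagonalizes it. Measuring it needs no calls. Its expectation is

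$$
\mu_g=\frac1{|\Lambda'|}\sum_{v\in\Lambda_0}\big\langle\beta_{j-7}(c_{\pi_g(v)}(z))\,\big|\,\beta_{j-7}(c_v(y))\big\rangle .
\tag{11}
$$

For $g=g_*$, (9) and (10) put the two centers in each term within distance $2(\nu^2+2)\eta\le\sigma/4$. Since $|\Lambda_0|\ge c|\Lambda'|$, (4) gives a constant $p\in(0,1)$, depending only on $\nu$ and $C_0$, with

$$
\mu_{g_*}\ge2p .
$$

*Separating the hypotheses.* Put $q=\lceil2C_1/p\rceil$. Divide $\mathcal G$ into at most $q^{\nu^2+\nu}=O(1)$ classes according to the residues of the entries of $LA$ and $b$ modulo $q$. We claim that $\mu_g\le p$ for every $g\ne g_*$ in the class of $g_*$.

By (4), a term of (11) is nonzero only if its centers are within $4\sigma=64\nu^2\eta$. By (9) and (10), this forces

$$
|g(v)-g_*(v)|_\infty\le C_1.
\tag{12}
$$

If $A=A_*$, then $|b-b_*|_\infty\ge q>C_1$, and (12) never holds. Otherwise some entry $(i,k)$ of $A-A_*$ has absolute value at least $q/L$. On each grid line in direction $k$, at most $2C_1L/q+1$ points then satisfy (12). Each term of (11) is at most one, so

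$$
\mu_g\le\frac{2C_1L/q+1}{2L+1}\le\frac p2+\frac1L\le p .
$$

*Testing a class.* Take $m$ fresh copies of $\Psi$ for each class. Let $P_g$ be the spectral projector on which the average of $H_g$ over these copies is at least $3p/2$. Hoeffding's inequality gives

$$
\|(I-P_{g_*})\Psi^{\otimes m}\|\le e^{-mp^2/16},\qquad\|P_g\Psi^{\otimes m}\|\le e^{-mp^2/16}
$$

for every $g\ne g_*$ in the class of $g_*$.

For each $g$ in the class in turn, apply $P_g\otimes X+(I-P_g)\otimes I$, where $X$ flips a fresh bit. Consider the class of $g_*$, and compare each operation with the one that leaves the copies alone and flips the bit exactly when $g=g_*$. On $\Psi^{\otimes m}$ they differ by at most $2e^{-mp^2/16}$. Telescoping bounds the total difference by $2|\mathcal G|e^{-mp^2/16}$. This is at most $\varepsilon^2/2$ for some $m=O(\lambda)$.

*Candidates.* In each class, take the first hypothesis $(A,b)$ whose bit is one, if there is any. List all $v\in\Lambda$ with $|v-b|_\infty\le C_1$. There are $O(1)$ candidates in total.

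With probability at least $1-\varepsilon^4/4$, the hypothesis $g_*$ is selected in its class. By (8), the list then contains every $v$ that passes the test, so the output is the address. Candidates from other classes cannot change it. Copying the output and reversing the circuit gives error $\varepsilon^2$ with $O(K\lambda^2)$ calls. ∎

### D. Proof of Proposition 4

*Distance.* If $D_j(z,y)<\infty$, keep this value and its path. Otherwise $d(z,y)>2R$. If the address is $\bot$, set $D_{j+1}(z,y)=\infty$, which Proposition 3 permits.

If the address is $v$, take the spray points $a_0,\dots,a_{n-1}$ for $(z,v)$ and replace the endpoint by $a_n=y$. Define

$$
D_{j+1}(z,y)=\sum_{k<n}D_j(a_k,a_{k+1}),
$$

and concatenate the associated paths. Every step is shorter than $R$, so the sum is finite.

By (5) and $d(y,c_v(z))\le2\sigma$, each step is within $C\sigma$ of $(y-z)/n$. This vector has length at least $cR/K$. Each step therefore makes an angle of at most $CK\sigma/R=CK^{-6}$ with $y-z$. Projecting onto $y-z$ and allowing for the chart distortion gives

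$$
d(z,y)\le\sum_{k<n}d(a_k,a_{k+1})\le(1+CK^{-12})\,d(z,y).
$$

The additive errors in (3) total $n\delta r\le CK^{-12}d(z,y)$. Hence

$$
|D_{j+1}(z,y)-d(z,y)|\le(\kappa_j+CK^{-12})\,d(z,y)\le\kappa_{j+1}d(z,y).
$$

The concatenated path has length at most $(1+\kappa_j)(1+CK^{-12})d(z,y)\le(1+\kappa_{j+1})d(z,y)$. Computing the distance and the broken line takes $O(K\lambda^2)$ calls and has error $O(\varepsilon^2)$.

*Net.* For $s\le R$, use level $j$. For $R<s\le R_{j+1}$, put $t=\lfloor s/(400\nu^2\eta)\rfloor\ge1$ and

$$
\mathcal N(z,s)=\{c_v(z):v\in t\mathbb Z^\nu,\ \eta|v|\le3s/2\}.
$$

The size of this set is bounded in terms of $\nu$ alone. By (5), it lies in $B(z,2s)$ and comes within $2\eta(1+t\sqrt\nu/2)\le s/(100\nu)$ of every point of $B(z,s)$. It takes $O(K\lambda)$ calls.

*Ball state.* Prepare

$$
|\Lambda|^{-1/2}\sum_{v\in\Lambda}|v\rangle|\chi_{j-7}(c_v(z))\rangle .
$$

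Let $y$ denote the content of the label register. Add $\operatorname{ad}(z,y)$ bitwise to the register holding $v$. Flip a fresh bit if $D_{j+1}(z,y)>R_{j+1}$. The new flag consists of the old flag, the $v$ register and this bit.

Every $y\in S_{j+1}(z)$ has $d(z,y)\le2R_{j+1}$, so it has an address. It therefore occurs with zero flag in exactly one term, namely $v=\operatorname{ad}(z,y)$. No other label occurs with zero flag. The flag-zero component is thus exactly

$$
(|\Lambda|Z_{j-7})^{-1/2}\sum_{y\in S_{j+1}(z)}|y\rangle=\gamma^{-1}|\beta_{j+1}(z)\rangle,\qquad\gamma^2=\frac{(2L+1)^\nu}{K^{8\nu}}.
$$

The factor $\gamma$ is known, independent of $z$, and satisfies $1<\gamma\le C$. We remove it with the following result.

**Uniform amplification** [25]. *Let $U$ be unitary, let $\Pi_{\rm in},\Pi_{\rm out}$ be projectors, and let $\gamma>1$ and $0<e<1/2$. Suppose $\|\Pi_{\rm out}U\Pi_{\rm in}\|\le1/(2\gamma)$. There is a circuit $U'$ with one extra qubit such that*

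$$
\big\|(\langle0|\otimes\Pi_{\rm out})U'(|0\rangle\otimes\Pi_{\rm in})-\gamma\,\Pi_{\rm out}U\Pi_{\rm in}\big\|\le e .
$$

*It consists of $O(\gamma\log(\gamma/e))$ uses of $U$, $U^\dagger$, NOT gates on the extra qubit controlled by the projectors, and one-qubit gates on that qubit.*

Let $U$ be the preparation above, with exact address and distance circuits. Let $\Pi_{\rm in}$ require all registers except $z$ to be zero, and let $\Pi_{\rm out}$ require the flag to be zero. The hypothesis holds because $U$ is controlled on $z$ and $\|\beta_{j+1}(z)\|\le1/2$.

Take $e=\varepsilon^2$ and add the extra qubit to the flag. Then $U'$ is controlled on $z$ and prepares a state whose flag-zero part is within $\varepsilon^2$ of $\beta_{j+1}(z)$. Since $\|\beta_{j+1}(z)\|\le1/2$, correcting that part and rescaling the remainder moves the state by $O(\varepsilon^2)$. Thus $U'$ is within $O(\varepsilon^2)$ of an exact implementation.

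There are $O(\lambda)$ uses of $U$. Substituting the actual address and distance circuits gives error $O(\lambda\varepsilon^2)\le\varepsilon$. The number of calls is $O(K\lambda^3)$. This is at most $K\lambda^4$, because $\lambda\ge8\log K_0$ is large. ∎

### E. Proof of Theorem 1

*Landmarks.* Put $R=R_J>K^{-9}$, and choose $K^{10\nu+1}$ independent uniform labels. By (A1), a maximal $(K^{-10}/2)$-separated subset of $\mathcal M$ has at most $CK^{10\nu}$ points. The ball of radius $K^{-10}/2$ about any one of them contains no landmark with probability at most $e^{-cK}$. With probability at least $0.999$, every point of $\mathcal M$ is therefore within $R/K$ of a landmark.

Form a graph on the landmarks together with $z$ and $y$. Evaluate $D_J$ on each pair, ordered by label. Whenever it is finite, join the pair with weight $D_J+\delta r$. Let $\hat d$ be the least weight of a path from $z$ to $y$.

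*Accuracy.* Write $d=d(z,y)$. By (3), each weight is at least $1-\kappa$ times the true distance. Thus $\hat d\ge(1-\kappa)d$, and $\hat d=\infty$ if the components differ.

If $d\le R$, the direct edge gives $\hat d\le(1+\kappa)d+2\delta r$. If $R<d<\infty$, divide a minimizing geodesic into $k=\lceil d/R\rceil\le2d/R$ equal pieces. Move each interior division point to a landmark within $R/K$. Consecutive points are then within $2R$, so they are joined, and

$$
\hat d\le(1+\kappa)(d+2kR/K)+2k\delta r\le(1+5/K)\,d .
$$

Expand the edges of a minimizing path recursively, printing the original edges as they are reached. The resulting path has length at most $\frac{1+\kappa}{1-\kappa}\hat d\le(1+6/K)d+3\delta r$.

The same estimates hold for every pair of landmarks. If $\mathcal M$ is connected, (A1) and packing along a geodesic bound its diameter by $C$. This gives the Gromov–Hausdorff bound in Sec. III.C of the main text.

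*Cost.* Put $a=K\lambda^4$. By Propositions 1 and 4, the call tree of a level-$i$ primitive has at most $2a^i$ nodes for $i\ge0$. Expanding one landmark edge produces at most $n^{J-i}$ segments at level $i$. Since $n\le a/2$, this expansion takes $O(a^J)$ calls.

The whole algorithm therefore makes at most $K^{20\nu+4}a^J$ calls at all levels together. Only the leaves make queries, and each makes $O(1)$. Since $J\le\lambda/\log K$,

$$
a^J=K^J\lambda^{4J}\le r^{-1-\theta}.
$$

This proves the query and gate bounds. Workspace is reused and the recursion depth is $O(\log N)$, which proves the bound on qubits.

*Error.* By (1), $a\le K^5$ and $K\le r^{-1/8}$. The total number of calls is thus at most $r^{-3\nu-5}$. Replace exact primitives by their circuits, starting from the top level. Each replacement adds error at most $\varepsilon=r^{3\nu+6}$, so the total error is at most $r$. For large $K_0$, the success probability is at least $0.99$. ∎

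### F. Proof of Proposition 5

Constants in this proof may depend on the fixed manifold and density.

A ball of radius at least $\delta r/4$ contains at least $cK^\nu\gg\log N$ samples in expectation. Apply Chernoff's inequality to all balls with dyadic radii in $[\delta r/4,4]$ and centers in a maximal $\delta r/4$-separated set. There are polynomially many in $N$. Every ball in (A1) lies between two of these with comparable radii, which proves (A1).

For the first input, let $\tau\ge K^7r$ be the reach. Unit-speed geodesics have ambient acceleration at most $1/\tau$. Points at Euclidean distance $t\le\tau/2$ satisfy $d\le\tau-\tau\sqrt{1-2t/\tau}$ [7, Propositions 6.1 and 6.3]. The second fact shows that every edge has $d\le3r$. The first shows that chord and geodesic lengths then differ by $O(r^3/\tau^2)=O(K^{-14}r)$. Perturbing the points adds at most $\delta r/2$. Every pair with $d\le2r$ is joined, so (A2) holds.

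For the second input, let $\omega(t)$ be the fraction of a Euclidean ball of radius 2 that is covered by its translate through distance $t$. The derivative of $\omega$ is bounded away from zero on $[0,2]$. Use normal coordinates, the Lipschitz bound on the density, and Chernoff's inequality. With probability $1-o(1)$, for all adjacent $z,y$, the fraction of neighbors of $z$ that are also neighbors of $y$ equals

$$
\omega\big(d(z,y)/r\big)+O\Big(r+\sqrt{\log N/\Delta}\Big).
$$

Since $\Delta\ge K^{28}$, the error is $o(\delta)$. Clip this fraction to $\omega([0,2])$, invert $\omega$, and multiply by $r$. Averaging the results for $(z,y)$ and $(y,z)$ gives lengths satisfying (A2). Computing them for one vertex needs the lists of its $O(\Delta)$ neighbors. ∎

### G. Proof of Theorem 2

*The embedding.* Put $m=\lfloor K^{-7}/r\rfloor$. Let $\phi(t)=\exp(-1/(4-t^2))$ on $(-2,2)$, extended by zero to $\mathbb R/m\mathbb Z$. Normalize the vector $(\phi(t-k))_{k\in\mathbb Z/m\mathbb Z}$ to obtain a smooth closed curve on the unit sphere of $\mathbb R^m$.

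The support of this vector determines the interval $[k,k+1)$ containing $t$. On that interval, the ratio of coordinates $k+1$ and $k$ has positive derivative, because $(\log\phi)''<0$. The curve is therefore embedded. Its speed is positive and 1-periodic, so it can be reparametrized to have constant speed $s_0$ while fixing the integers. The value $s_0$ is independent of $m$.

Call the reparametrized curve $\Gamma$ and set

$$
\iota(x)=\frac1{s_0m}\,\Gamma(mx^1)\otimes\cdots\otimes\Gamma(mx^\nu)\in\mathbb R^{m^\nu}.
$$

Since $|\Gamma|=1$ and $\Gamma\perp\Gamma'$, this is an isometric immersion. It is injective because the factors are nonnegative unit vectors.

Index the coordinates by the *pixels* $G=(m^{-1}\mathbb Z/\mathbb Z)^\nu$. The vector $\iota(x)$ is supported on pixels within $2\sqrt\nu/m$ of $x$. Translating $x$ by an element of $G$ translates these entries. The random permutation of the axes gives the pixels distinct random names.

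The second derivatives of $\iota$ are $O(m)$. On edges, chord and geodesic lengths thus differ by $O(m^2r^3)=O(K^{-14}r)$. This gives (A2), and Proposition 5 gives (A1).

*Revealing the input.* By averaging over the random bits, it suffices to consider a deterministic algorithm. Suppose it makes $Q\le m^{\nu/2}$ queries. Place $x_1$ and $x_2$ at the outset, each founding a *cluster*. Let $U$ be the union of the balls $B(x_i,2r)$ queried so far, and let $|U|$ be its volume. Given everything placed so far, the remaining points are independent and uniform outside $U$. A query at $i$ can therefore be answered as follows.

1. If $x_i$ is unplaced, place it uniformly outside $U$, founding a new cluster.
2. Let $W=B(x_i,2r)\setminus U$. Put each unplaced point in $W$ independently with probability $|W|/(1-|U|)$, at a uniform position. Add these points to the cluster of $i$.
3. Give each unnamed pixel used by a sample in $B(x_i,2r)$ a uniformly random unused name. Return the labels and coordinates of these samples.

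Call $x_1$, $x_2$ and the queried points *centers*.

*An ideal experiment.* Follow the same rules, but give each cluster its own copy of the torus and its pixels. Each founder is uniform on its copy. The quantity $|U|$ is summed over copies, and names come from one common pool of size $m^\nu$. This is well defined, since each query adds $O(m^{-\nu})$ volume and uses $O(1)$ names.

Superimpose the copies. Say that a *collision* occurs if centers from different clusters come within $8\sqrt\nu/m$. The two experiments can be coupled to agree unless there is a collision. In step 1, use the ideal founder whenever it lies outside $U$, and resample otherwise. Before a collision, different clusters explore disjoint regions and use disjoint pixels, so steps 2 and 3 have identical laws.

*Symmetry.* Translate any one copy by an element of $G$, together with its points and pixel names. This preserves the law of the ideal experiment and changes none of the answers. Conditional on the answers, the difference of two centers in different clusters therefore has a $G$-invariant law.

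Each such pair collides with probability at most $Cm^{-\nu}$. Moreover, for $t>0$, any estimate determined by the answers is within $t$ of $d(x_1,x_2)$ with probability at most $C(t+1/m)$. To see this, count the points of a translate of $G$ in a spherical shell of width $2t$.

In the real experiment, the probability of error at most $t$ is consequently bounded by

$$
C(t+1/m)+C(Q+2)^2m^{-\nu}.
$$

Take $t$ to be a small constant. Success probability $1/2$ then requires $Q\ge cm^{\nu/2}\ge N^{1/2}K^{-C}$. ∎

### H. Proof of Theorem 3

Let $V$ be the regular grid of spacing $N^{-1/\nu}$ in $\mathbb T^\nu$. Join points with $d\le2r$ and use their rounded distances as lengths. Since $\delta r=KN^{-1/\nu}$, this graph is admissible under every labeling.

Let $q=\lfloor1/(10r)\rfloor$ and $b\in\{0,1\}^q$. For $t\in\mathbb R/\mathbb Z$, write $|t|$ for its distance from zero and set

$$
P(t)=\bigoplus_{1\le k\le q,\ 5kr\le|t|}b_k .
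$$

Use the grid itself as the set of labels, and assign label $u$ to the point $x_u=u+\tfrac12P(u^1)e_2$. This is a bijection of the grid, because $N^{1/\nu}$ is even.

Only labels $u'$ with $|u'^1-u^1|\le2r$ can be adjacent to $u$. For these,

$$
x_{u'}-x_u=u'-u+\tfrac12\big(P(u'^1)\oplus P(u^1)\big)e_2 .
$$

At most one threshold $5kr$ lies within $2r$ of $|u^1|$. The whole answer to a query at $u$ thus depends on at most one bit of $b$, whose index is determined by $u$. A quantum graph query can be simulated with two queries to $b$.

The distance between the points labeled $0$ and $e_1/2$ is $1/2$ if $b$ has even parity and $1/\sqrt2$ otherwise. An estimate within $1/10$ determines the parity. Computing the parity of $q$ bits with bounded error takes at least $q/2$ quantum queries [30]. Hence at least $q/4\ge c/r$ graph queries are needed. ∎
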